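# THE FIXED POINT DRIFT FOR ASIAN CALLS: UNIQUENESS, CONVERGENCE AND VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glasserman, Heidelberger and Shahabuddin compute an importance sampling drift by repeatedly linearizing the payoff. We ask whether the point at which this iteration stops must be the right one, for the arithmetic Asian call with equally spaced dates in the Black-Scholes model. Let $\beta$ be the expected log return between the first and last averaging dates. If $\beta>-2$, there is exactly one fixed point, and the iteration converges to it from every starting point. If $\beta\ge0$, this drift is asymptotically optimal, although the log payoff is not concave. Neither threshold can be lowered. If the interest rate, volatility and maturity satisfy $0\le rT\le4$ and $\sigma^2T\le4$, the relative variance is at most $C(1+\log^+(K/\alpha))^2$ for any number of dates. Here $K$ is the strike, $\alpha$ is the expected payoff and $C$ is an absolute constant. The proofs rest on a many-point extension of the Kearns-Saul inequality.

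## 1 INTRODUCTION

A standard way to estimate $\alpha=E[G(Z)^+]$, for a standard normal vector $Z$, is to shift the mean of $Z$ to a maximizer of $G(z)e^{-\|z\|^2/2}$. The method is due to Glasserman, Heidelberger and Shahabuddin (1998, 1999), whose papers we call GHS98 and GHS99. GHS98 studies the cost of finding the shift, in particular by a fixed point iteration that replaces $G$ by its tangent plane. It shows, under assumptions that include uniqueness of the maximizer, that the first iterate is accurate at small volatility. Its evidence on convergence and on variance is numerical.

The iteration uses only local information, so two things could go wrong. It could stop at a stationary point that is not the maximizer. Also, the maximizer could be a poor drift, because distant paths can dominate the variance (Glasserman and Wang 1997). Concavity of $\log G$ rules out both. But for the arithmetic Asian call, the motivating example of GHS98, $\log G$ is not concave once there are two dates. Does the fixed point equation by itself certify the drift in this example?

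We know of no earlier answer. Guasoni and Robertson (2008) solve the stationarity equation for continuous averaging. Without concavity, their test for asymptotic optimality requires solving a second variational problem. Pirjol and Zhu (2017) find the most likely path in a limit with many dates and small volatility. Genin and Tankov (2020) treat concave log payoffs, which include the Asian put but not the call. Asmussen et al. (2011) construct efficient estimators for tails of lognormal sums with a fixed covariance matrix. Li et al. (2026) obtain sharp small-noise asymptotics for the mean shift in fixed dimension. They take the necessary global conditions as assumptions and note that these are hard to verify.

We show that for the Asian call the answer is yes, within sharp thresholds, for all strikes and all numbers of dates. We also bound the variance without taking any limit. Section 2 sets up the problem, Section 3 treats optimality, and Section 4 treats convergence and variance. Proofs are in the appendices.

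## 2 BACKGROUND AND THE ITERATION

There are $n$ averaging dates with spacing $\Delta=T/n$. The initial price $S_0$, strike $K$ and volatility $\sigma$ are positive, and $r$ is the interest rate. Put

$$s=\sigma\sqrt\Delta,\qquad v=\sigma^2T,\qquad \gamma=(r-\sigma^2/2)\Delta,\qquad \beta=(n-1)\gamma .$$

We number the dates and the coordinates of $Z$ *backwards from maturity*. The average price is then $A(Z)$, where

$$A(z)=\sum_{k=1}^n w_ke^{x_k(z)},\qquad x_k(z)=s(z_k+\dots+z_n),\qquad w_k=\frac{S_0}{n}e^{(n+1-k)\gamma}.$$

Let $G=A-K$ and $\alpha=E[G(Z)^+]$. We omit the discount factor, which affects neither the drift nor the relative variance. A drift $\nu$ gives the unbiased estimator

$$Y_\nu=G(Z+\nu)^+e^{-\nu'Z-\|\nu\|^2/2}.$$

The drift we want is a maximizer of $H(z)=G(z)e^{-\|z\|^2/2}$.

Let $L_z(y)=G(z)+\nabla G(z)'(y-z)$ and $B(z)=L_z(0)$. The function $y\mapsto L_z(y)e^{-\|y\|^2/2}$ has the unique maximizer

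$$\Phi(z)=\frac{-B(z)+\sqrt{B(z)^2+4\|\nabla G(z)\|^2}}{2\|\nabla G(z)\|^2}\,\nabla G(z).\tag{1}$$

The iteration of GHS98 is $\mu^{(i+1)}=\Phi(\mu^{(i)})$. Its fixed points are the vectors $\mu$ with $G(\mu)>0$ and $\mu=\nabla G(\mu)/G(\mu)$. At least one exists, because $H$ is positive somewhere and vanishes at infinity.

We call a fixed point $\mu$ *asymptotically optimal* if

$$G(\mu+h)\le G(\mu)\exp\left(\mu'h+\|h\|^2/4\right)\quad\text{for all }h.\tag{2}$$

This says that $\mu$ maximizes $(G(z)^+)^2e^{-\mu'z-\|z\|^2/2}$, which is proportional to the integrand of $E[Y_\mu^2]$. GHS99 considers the payoff $(G(\sqrt\epsilon Z)^+)^{1/\epsilon}$ with drift $\mu/\sqrt\epsilon$, as $\epsilon\to0$. By Laplace's method, (2) is the condition for the second moment in that setting to have twice the exponential rate of the first.

To a fixed point $\mu$ we attach

$$\theta=\frac{A(\mu)}{G(\mu)}>1,\qquad \tau=\theta s^2,\qquad p_k=\frac{w_ke^{x_k(\mu)}}{A(\mu)} .$$

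Thus $p_k$ is the share of date $k$ in the average. For a probability vector $p$ write $P_k=p_1+\dots+p_k$ and $\bar P_k=1-P_k$, and let $E_p$ denote averaging with weights $p$. Define $Q_k$ and $\bar Q_k$ from $q$ in the same way. Since $\partial_kA(\mu)=sP_kA(\mu)$, the fixed point equation gives

$$\mu_k=\theta sP_k,\qquad \log(p_k/p_{k+1})=\gamma+\tau P_k .\tag{3}$$

With $W(h)=\sum_kp_ke^{x_k(h)}$, we also have

$$G(\mu+h)=G(\mu)\,[1+\theta(W(h)-1)],\qquad \mu'h=\theta E_p[x(h)].\tag{4}$$

## 3 OPTIMALITY OF THE FIXED POINT

Let $\psi(y)=y/(1-e^{-y})$, with $\psi(0)=1$, and define

$$\kappa(\beta)=\sup_{u>0}\frac{u}{\psi(\beta+u)} .$$

The function $\psi$ is positive and increasing. It satisfies $\psi(y)\ge1+y/2$ and $\psi(y)=y+\psi(-y)$, and $\psi(-y)\to0$ as $y\to\infty$. Hence $\kappa(\beta)=1$ for $\beta\ge0$ and $\kappa(\beta)>1$ for $\beta<0$. The bound $\psi(y)\ge\max(y,1+y/2)$ gives

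$$\kappa(\beta)\le1+|\beta|/2<2\qquad(-2<\beta<0).$$

**Theorem 1** *Every fixed point $\mu$ of (1) satisfies*

$$G(\mu+h)\le G(\mu)\exp\left(\mu'h+\kappa(\beta)\|h\|^2/4\right)\quad\text{for all }h.\tag{5}$$

*For each $\beta$, the constant $\kappa(\beta)$ is the smallest that works for all options with that $\beta$, even among those with $n=2$. Moreover:*

**(a)** *If $\beta>-2$, there is exactly one fixed point, and it is the unique maximizer of $H$. For each $\beta<-2$, some option has more than one fixed point.*

**(b)** *If $\beta\ge0$, in particular if $r\ge\sigma^2/2$, the fixed point is asymptotically optimal. For each $\beta\in(-2,0)$, there is an option for which it is not.*

Theorem 1 is proved in Appendix A. By (4), we need a sub-Gaussian bound on $W(h)$ in terms of the increments of $x(h)$. The next result provides one for arbitrary weights. Write $\mathrm{KL}(q\|p)=\sum_kq_k\log(q_k/p_k)$.

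**Theorem 2** *Let $p$ be any positive probability vector on $\{1,\dots,n\}$. For $k<n$ put*

$$y_k=\log\frac{p_k}{p_{k+1}},\qquad \ell_k=p_{k+1}\psi(y_k),\qquad a_k=\frac{\ell_k}{P_k\bar P_k}.$$

*Then every probability vector $q$ satisfies*

$$\sum_{k<n}a_k(Q_k-P_k)^2\le \mathrm{KL}(q\|p),\tag{6}$$

*and every $x\in\mathbf R^n$ satisfies*

$$\log E_p[e^{x}]-E_p[x]\le\sum_{k<n}\frac{(x_k-x_{k+1})^2}{4a_k}.\tag{7}$$

The number $1/\ell_k$ is the logarithmic mean of $1/p_k$ and $1/p_{k+1}$. So $\ell_k$ is increasing and homogeneous of degree one in $(p_k,p_{k+1})$, and $\ell_k\le(p_k+p_{k+1})/2$.

**Remark 1:** The two extreme cases of Theorem 2 are known. For $n=2$, (7) is the inequality of Kearns and Saul (1998), and (6) is its entropy form (Ordentlich and Weinberger 2005). As the atoms shrink, the left side of (6) becomes the distance of Anderson and Darling (1952), and (7) becomes the axially symmetric case of the inequality of Onofri (1982).

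**Remark 2:** The proof gives (5) with $\kappa(\beta)$ replaced by $\kappa_\mu=\max_{k<n}\tau/a_k$. So $\kappa_\mu\le1$ is a certificate of asymptotic optimality, and it can be checked in $O(n)$ operations for any $\beta$.

## 4 COMPUTATIONAL COST

GHS98 weighs the cost of finding the drift against the cost of the simulation. We consider these in turn.

**Theorem 3** *Suppose $\beta>-2$. From every $\mu^{(0)}\in\mathbf R^n$ the iteration converges to the fixed point $\mu$, and*

$$\limsup_{i\to\infty}\|\mu^{(i)}-\mu\|^{1/i}\le\tfrac12\max\left(\kappa(\beta),\,\sigma\sqrt T\right).$$

The proof is in Appendix B. If $r\ge\sigma^2/2$ and $\sigma^2T\le1$, the bound is $1/2$ for every strike and number of dates. If $r\ge0$ and $\sigma^2T\le4$, it is at most $1/2+\sigma^2T/8$. The rate is asymptotic, and we do not bound the length of the initial phase.

Inequality (2) gives no direct bound on the actual variance, since inserting it into $E[Y_\mu^2]$ produces a divergent integral. The next theorem gives such a bound, and it allows $\beta<0$.

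**Theorem 4** *There are absolute constants $C$ and $C'$ with the following property. Suppose $0\le rT\le4$ and $\sigma^2T\le4$, so that the fixed point $\mu$ is unique. Then for all $n$, $S_0$ and $K$, and every drift $\nu$ with $\|\nu-\mu\|\le1/(1+\|\mu\|)$,*

$$\frac{E[Y_\nu^2]}{\alpha^2}\le C(1+\|\mu\|)^4\le C'\left(1+\log^+\frac K\alpha\right)^2 .$$

In this parameter range, the number of replications needed for a given relative accuracy is therefore at most polylogarithmic in $K/\alpha$, uniformly in $n$. Stratification with proportional allocation cannot increase the variance, so it inherits the bound. The tolerance on $\nu$ agrees with the observation in GHS98 that an optimization stopped early can perform as well as a completed one. Our constants are too large for numerical use, and we do not claim that the exponent 4 is best possible.

The proof, in Appendix C, converts the second moment into an expectation over about $2\theta$ independent dates drawn from $p$. It then applies the following finite-sample version of (6).

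**Proposition 1** *Let $p$ and $a_k$ be as in Theorem 2, with $n\ge2$. Let $q$ be the empirical distribution of $N$ independent draws from $p$. Then*

$$E\exp\Big(N\sum_{k<n}a_k(Q_k-P_k)^2\Big)\le2\sqrt N\left(4+2\log N+\log\frac1{p_1p_n}\right).$$

For $n=2$ this follows from (6) and the bound $Ee^{N\,\mathrm{KL}(q\|p)}\le2\sqrt N$ of Maurer (2004). For larger fixed $n$, that route gives only order $N^{(n-1)/2}$.

The Asian example of GHS98 has $r=0.05$, $\sigma=0.3$ and $T=1$. Since $r\ge\sigma^2/2$, Theorems 1(a), 1(b), 3 and 4 all apply to it, for every $K$ and $n$. The counterexamples in Theorem 1 use two dates and a strike near zero, so the thresholds may be conservative for a given model.

## APPENDIX A

**Proof of Theorem 2:** Let $\eta(t)=t\log t$, with $\eta(0)=0$, and let $D_k=Q_k-P_k$. Set $P_0=Q_0=0$ and

$$c_k=P_{k-1}\bar P_k/p_k\qquad(1\le k\le n).$$

Then $c_1=c_n=0$, and

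$$c_k+\bar P_k=\frac{P_k\bar P_k}{p_k},\qquad c_{k+1}+P_k=\frac{P_k\bar P_k}{p_{k+1}},\qquad 1+c_k=\frac{P_k\bar P_{k-1}}{p_k}.\tag{8}$$

For each $k$ consider the table

$$\begin{pmatrix}q_k&Q_{k-1}\\ \bar Q_k&c_k\end{pmatrix}.$$

Its row sums are $Q_k$ and $c_k+\bar Q_k$. Its column sums are $\bar Q_{k-1}$ and $c_k+Q_{k-1}$. Its total is $1+c_k$. The mutual information of the normalized table is nonnegative, that is,

$$\eta(q_k)+\eta(Q_{k-1})+\eta(\bar Q_k)+\eta(c_k)+\eta(1+c_k)\ \ge\ \eta(Q_k)+\eta(\bar Q_{k-1})+\eta(c_k+\bar Q_k)+\eta(c_k+Q_{k-1}).$$

Equality holds at $q=p$, where the table has determinant zero.

Define

$$U_k(q)=\eta(c_{k+1}+Q_k)+\eta(c_k+\bar Q_k),\qquad \Lambda=\sum_{k=1}^n[\eta(c_k)+\eta(1+c_k)].$$

When we sum the inequalities over $k$, the terms $\eta(Q_k)$ and $\eta(\bar Q_k)$ telescope. This leaves

$$\sum_k\eta(q_k)\ge\sum_{k<n}U_k(q)-\Lambda,\qquad\text{with equality at }q=p.\tag{9}$$

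The two arguments of $\eta$ in $U_k$ add up to $M_k=P_k\bar P_k(1/p_k+1/p_{k+1})$. Let $\pi_k=p_k/(p_k+p_{k+1})$, and let $\mathrm{kl}$ denote relative entropy between Bernoulli laws. By (8),

$$U_k(q)=U_k(p)+y_kD_k+R_k,\qquad R_k=M_k\,\mathrm{kl}(\pi_k+D_k/M_k\,\|\,\pi_k).$$

Summation by parts gives $\sum_{k<n}y_kD_k=\sum_k(q_k-p_k)\log p_k$. Using the equality case of (9), we obtain the identity

$$\sum_{k<n}U_k(q)-\Lambda=\sum_kq_k\log p_k+\sum_{k<n}R_k.\tag{10}$$

Together, (9) and (10) show that $\mathrm{KL}(q\|p)\ge\sum_{k<n}R_k$.

Next we use the two-point inequality of Remark 1:

$$\mathrm{kl}(t\|\pi)\ge\lambda(\pi)(t-\pi)^2,\qquad\lambda(t)=\frac{\log(t/(1-t))}{2t-1},\quad\lambda(\tfrac12)=2.$$

To check it, note that the difference of the two sides has derivative $(2t-1)(\lambda(t)-\lambda(\pi))$. Since $\lambda(t)$ is an increasing function of $|2t-1|$, the difference is smallest at $t=\pi$ and $t=1-\pi$, where it vanishes. As $\lambda(\pi_k)/M_k=a_k$, we conclude that

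$$R_k\ge a_kD_k^2.\tag{11}$$

This proves (6).

For (7) we use the usual duality, as in Bobkov and Götze (1999). Take $q_k$ proportional to $p_ke^{x_k}$. The left side of (7) equals

$$\sum_k(q_k-p_k)x_k-\mathrm{KL}(q\|p)\le\sum_{k<n}\left[D_k(x_k-x_{k+1})-a_kD_k^2\right].$$

Maximizing each term over $D_k$ gives (7). □

**Proof of Theorem 1:** By (4) and Bernoulli's inequality, $G(\mu+h)\le G(\mu)W(h)^\theta$. For $n=1$ this is $G(\mu)e^{\mu'h}$, and (5) follows. Let $n\ge2$.

By (3), $y_k$ increases with $k$. Hence $p_{k+1+i}\le p_{k+1}e^{-iy_k}$, and

$$\bar P_k\le p_{k+1}\sum_{i=0}^{n-2}e^{-iy_k}=\frac{(n-1)\ell_k}{\psi((n-1)y_k)} .$$

Put $u_k=(n-1)\tau P_k$. Then $(n-1)y_k=\beta+u_k$, so

$$a_k\ge\tau\,\frac{\psi(\beta+u_k)}{u_k}\ge\frac{\tau}{\kappa(\beta)} .\tag{12}$$

Since $x_k(h)-x_{k+1}(h)=sh_k$, relations (4), (7) and (12) give

$$\theta\log W(h)\le\mu'h+\sum_{k<n}\frac{\tau h_k^2}{4a_k}\le\mu'h+\frac{\kappa(\beta)}4\|h\|^2.\tag{13}$$

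This proves (5).

*Sharpness of the constant.* Let $n=2$ and fix $u>0$ with $y=\beta+u\ne0$. Define $p$ by $\log(p_1/p_2)=y$, and let $\tau=u/p_1$. For any $\theta>1$, choose $\sigma$ and $r$ so that $s^2=\tau/\theta$ and $\gamma=\beta$. Set $\mu=\theta s(p_1,1)$ and $K=(1-1/\theta)A(\mu)$. Then $\mu$ is a fixed point with shares $p$.

Suppose (5) holds for all these options with a constant $\kappa'$. Take $h=(-2y/s,0)$, for which $W(h)=e^{-y}$, and let $\theta\downarrow1$. We obtain

$$(p_1-p_2)y\le\kappa'y^2/\tau .$$

Since $\psi(y)=p_1y/(p_1-p_2)$, this says $\kappa'\ge u/\psi(\beta+u)$. Hence $\kappa'\ge\kappa(\beta)$.

*Part (a).* By (5),

$$H(\mu+h)\le H(\mu)e^{-(2-\kappa(\beta))\|h\|^2/4}.$$

If $\beta>-2$, then $\kappa(\beta)<2$. So every fixed point is the strict global maximizer, and there is only one.

If $\beta<-2$, take $n=2$, $r=0$ and $s^2=-2\beta>4$. At $K=0$, the function $H$ is proportional to

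$$e^{-(z_2-s)^2/2}\left(e^{-z_1^2/2}+e^{-(z_1-s)^2/2}\right).$$

This has two strict local maxima because $s>2$. A strike $K$ changes $H$ by at most $K$, uniformly in $z$. So for small $K>0$ there are still two local maxima with $H>0$, and both are fixed points.

*Part (b).* If $\beta\ge0$, then $\kappa(\beta)=1$ and (5) is (2). If $\beta<0$, then $\kappa(\beta)>1$, and sharpness shows that (2) fails for some option. □

## APPENDIX B

**Proof of Theorem 3:** The function $G$ is convex, so $L_z\le G$. The iteration is therefore a minorize-maximize algorithm (see Hunter and Lange 2004):

$$H(\Phi(z))\ge L_z(\Phi(z))e^{-\|\Phi(z)\|^2/2}\ge H(z).$$

The middle term is positive, and the second inequality is strict unless $\Phi(z)=z$. So $H(\mu^{(i)})$ is nondecreasing, and for $i\ge1$ the iterates lie in the compact set $\{H\ge H(\mu^{(1)})\}$. By continuity, any limit point $z$ has $H(\Phi(z))=H(z)$ and is thus a fixed point. Theorem 1(a) now gives $\mu^{(i)}\to\mu$.

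Differentiating $\Phi(z)L_z(\Phi(z))=\nabla G(z)$ at $\mu$ shows that the Jacobian of $\Phi$ there is

$$(I+\mu\mu')^{-1}\,\nabla^2G(\mu)/G(\mu).$$

This matrix is self-adjoint and positive semidefinite for the inner product given by $I+\mu\mu'$. By (4), its operator norm for that inner product is

$$\rho=\max_{h\ne0}\frac{\theta E_p[x(h)^2]}{\|h\|^2+\theta^2(E_p[x(h)])^2}.$$

The limit superior in the theorem is at most $\rho$.

Let $t=\frac12\max(\kappa(\beta),\sqrt v)$. To prove $\rho\le t$, we must show that

$$\theta\,\mathrm{Var}_p[x(h)]+(\theta-t\theta^2)(E_p[x(h)])^2\le t\|h\|^2.\tag{14}$$

Expanding (13) to second order at $h=0$ gives $\theta\,\mathrm{Var}_p[x(h)]\le\kappa(\beta)\|h\|^2/2$. This proves (14) when $t\theta\ge1$.

When $t\theta<1$, the left side of (14) is a positive semidefinite form in $h$. Its largest eigenvalue is at most its trace, which is

$$s^2\sum_{k=1}^n(\theta P_k-t\theta^2P_k^2)\le\frac v{4t}\le t.\qquad\square$$

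## APPENDIX C

**Proof of Proposition 1:** We keep the notation of Appendix A and compare the multinomial law with an urn scheme. Write $(x)_m=\Gamma(x+m)/\Gamma(x)$ and $t_k=Nc_k$. Put

$$L=4+2\log N+\log\frac1{p_1p_n},\qquad\epsilon=1/L.$$

For counts $m_1,\dots,m_n$, let $J_k=m_1+\dots+m_k$ and $I_k=N-J_k$. Generate the counts in order, drawing $m_k$ from the beta-binomial law with $I_{k-1}$ trials and parameters $J_{k-1}+\epsilon$ and $t_k+\frac12$. A vector $m$ with total $N$ then has probability

$$\begin{aligned}\Pi(m)&=\prod_{k=1}^n\binom{I_{k-1}}{m_k}\frac{(J_{k-1}+\epsilon)_{m_k}\,(t_k+\frac12)_{I_k}}{(J_{k-1}+\epsilon+t_k+\frac12)_{I_{k-1}}}\\
&=\frac{N!\,(\epsilon)_N}{\prod_km_k!}\prod_{k=1}^n\frac{\Gamma(t_k+\frac12+I_k)\,\Gamma(t_k+\frac12+\epsilon+J_{k-1})}{\Gamma(t_k+\frac12)\,\Gamma(t_k+\frac12+\epsilon+N)} .\end{aligned}$$

Let $F_k$ be the $k$th factor of the last product with $\epsilon$ replaced by zero. The actual factor is at least

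$$F_k\exp\Big(-\epsilon\sum_{l=0}^{N-1}\frac1{t_k+\frac12+l}\Big).$$

By convexity of $1/x$, the inner sum is at most $2+\log N$ for $k=1$ and $k=n$. For the other $k$ it is at most

$$\log(1+1/c_k)=\log\frac{P_k\bar P_{k-1}}{P_{k-1}\bar P_k}.$$

These logarithms telescope, so the $n$ sums total at most $L$. Hence

$$\Pi(m)\ge\frac{N!\,(\epsilon)_N}{e\prod_km_k!}\prod_kF_k.\tag{15}$$

Define $\omega$ on $[0,\infty)$ by

$$\log\Gamma(t+\tfrac12)=\eta(t)-t+\tfrac12\log(2\pi)-\omega(t).$$

Then $\omega(0)=\frac12\log2$, and $\omega(t)\to0$ as $t\to\infty$ by Stirling's formula. Also $\omega''(t)=1/t-\sum_{l\ge0}(t+l+\frac12)^{-2}\ge0$. So $\omega$ is convex and nonnegative. Since $I_k+J_{k-1}=N-m_k$, two uses of convexity give

$$\omega(t_k+I_k)+\omega(t_k+J_{k-1})-\omega(t_k)-\omega(t_k+N)\le\omega(t_k+N-m_k)-\omega(t_k+N)\le\frac{m_k}N\,\omega(0).$$

With $q=m/N$, it follows that

$$\log F_k\ge N\left[\eta(c_k+\bar Q_k)+\eta(c_k+Q_{k-1})-\eta(c_k)-\eta(1+c_k)\right]+m_k\Big(1-\log N-\frac{\omega(0)}N\Big).$$

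The brackets sum to $\sum_{k<n}U_k(q)-\Lambda$. So (10) and (11) give

$$\prod_kF_k\ge\frac{(e/N)^N}{\sqrt2}\,\prod_kp_k^{m_k}\,\exp\Big(N\sum_{k<n}a_kD_k^2\Big).$$

Finally, $(\epsilon)_N\ge\epsilon(N-1)!\ge\epsilon\sqrt{2\pi/N}\,(N/e)^N$. Substituting both bounds in (15),

$$\frac{N!}{\prod_km_k!}\prod_kp_k^{m_k}\,\exp\Big(N\sum_{k<n}a_kD_k^2\Big)\le\frac e{\sqrt\pi}\,L\sqrt N\;\Pi(m).$$

Now sum over $m$, and use $\sum_m\Pi(m)\le1$ and $e/\sqrt\pi<2$. □

From here on we assume the hypotheses of Theorem 4. They give $\gamma\ge-s^2/2\ge-2/n$, so $\beta>-2$. They also give $n|\gamma|\le4$. The letter $C$ denotes absolute constants that may change from line to line.

**Lemma 1** *Let $c_*=e^{-2}/9$. Then*

**(a)** $\|\mu\|\le\theta\sqrt v\le C\|\mu\|$;

**(b)** $a_k\ge\tau-s^2/(2P_k)$ *and* $a_k\ge c_*\tau/P_k$ *for $k<n$;*

**(c)** $\tau\sum_k\bar P_k\le1/c_*$.

**Proof of Lemma 1:** By (3), $p_j\le e^2p_i$ whenever $i\le j$. It follows that $\ell_j\le e^2\ell_i$ for $i\le j$, and that $P_k\ge e^{-2}k/n$. Part (a) now follows from $\mu_k=\theta sP_k$.

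The first bound in (b) follows from (12) and $\psi(y)\ge y$. The second bound says that $\ell_k\ge c_*\tau\bar P_k$. From (12) we know that $\ell_k\ge\tau P_k\bar P_k/2$, which suffices if $p_1\ge e^{-2}/3$.

If $p_1<e^{-2}/3$, every atom is below $1/3$, so some $P_j$ lies in $[1/3,2/3]$. For $k\ge j$ we get $\ell_k\ge\tau\bar P_k/6$. For $k<j$ we get $\ell_k\ge e^{-2}\ell_j\ge c_*\tau$.

Part (c) follows from $\ell_k\ge c_*\tau\bar P_k$ and $\sum_k\ell_k\le1$. □

**Proof of Theorem 4:** Convexity gives $G(\mu+h)\ge G(\mu)(1+\mu'h)$. Restricting $\alpha=E[Y_\mu]$ to the event $0\le\mu'Z\le1$, we obtain

$$\alpha\ge\frac{H(\mu)}{C(1+\|\mu\|)} .\tag{16}$$

Let $\xi=\nu-\mu$. A shift of the integration variable and (4) give

$$E[Y_\nu^2]=H(\mu)^2e^{\|\xi\|^2/2}\,V,\qquad V=E\left[\big([1+\theta(W(Z)-1)]^+\big)^2e^{-(2\mu+\xi)'Z}\right].\tag{17}$$

We will show that

$$V\le C(1+\|\mu\|)^2.\tag{18}$$

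With (16) and (17), this proves the first inequality of the theorem.

It also proves the second. If $\theta<2$, then $\|\mu\|\le4$ by Lemma 1(a). If $\theta\ge2$, then $G(\mu)=K/(\theta-1)\le K$, so

$$\alpha^2\le E[Y_\mu^2]\le CK^2(1+\|\mu\|)^2e^{-\|\mu\|^2}.$$

In both cases $\|\mu\|^2\le C(1+\log^+(K/\alpha))$.

*Step 1: the case $\theta<2$.* The squared factor in $V$ is at most $4W(Z)^2\le4\sum_kp_ke^{2x_k(Z)}$. So $V/4$ is at most an average of terms $E[e^{g'Z}]$ with $\|g\|\le2\sqrt v+2\|\mu\|+1\le13$. This proves (18) in this case. From now on let $\theta\ge2$.

*Step 2: passage to an empirical distribution.* Put

$$N=\lceil2\theta\rceil+1\le3\theta,\qquad\delta=N-2\theta\in[1,2),\qquad\zeta=\delta s^2/2.$$

Where the payoff is positive, $W\ge1-1/\theta\ge1/2$. By Bernoulli's inequality, the squared factor in $V$ is there at most $W^{2\theta}\le4W^N$.

Let $q$ be the empirical distribution of $N$ independent draws from $p$. Expanding the power gives $W(h)^N=E\exp(sN\sum_kQ_kh_k)$. Integrating over $Z$, we find

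$$V\le4E\exp\left(\tfrac12\|g-\xi\|^2\right),\qquad g_k=s(NQ_k-2\theta P_k).$$

By Lemma 1(a), $\|g\|\le N\sqrt v\le C\|\mu\|$. Hence $\|g\|\,\|\xi\|\le C$, and $V\le C\,Ee^{\|g\|^2/2}$. Direct expansion, with $D_k=Q_k-P_k$, gives

$$\tfrac12g_k^2=N\left[\tau D_k^2+\zeta(Q_k^2-P_k^2)\right]+\tfrac12s^2\delta^2P_k^2.\tag{19}$$

The last terms sum to at most $2v$, and the bracket vanishes for $k=n$.

*Step 3: bounding the bracket.* We claim that, for $k<n$,

$$\tau D_k^2+\zeta(Q_k^2-P_k^2)\le\min(a_k,\tau)D_k^2+(2+1/c_*)\,\zeta\bar P_k.\tag{20}$$

We always have $Q_k^2-P_k^2\le2\bar P_k$, which settles the case $a_k\ge\tau$.

Suppose $a_k<\tau$. Lemma 1(b) and $\delta\ge1$ give $P_k>c_*$ and $\tau-a_k\le\zeta/P_k$. If $D_k\ge0$, then $D_k\le\bar P_k$, so $(\tau-a_k)D_k^2\le\zeta\bar P_k/c_*$. If $D_k<0$, then $|D_k|\le P_k$ and $P_k^2-Q_k^2\ge|D_k|P_k$, so

$$(\tau-a_k)D_k^2+\zeta(Q_k^2-P_k^2)\le\zeta|D_k|-\zeta|D_k|P_k\le\zeta\bar P_k.$$

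This proves (20).

Since $N\zeta\le3\tau$, combining (19), (20) and Lemma 1(c) gives

$$V\le C\mathcal E,\qquad\mathcal E=E\exp\Big(N\sum_{k<n}\min(a_k,\tau)D_k^2\Big).$$

*Step 4: bounding $\mathcal E$.* We may assume $n\ge2$. Let $b=n\tau=\theta v$.

Suppose first that $b\le1$. By Hoeffding's lemma, $Ee^{t\sqrt ND_k}\le e^{t^2/8}$ for all real $t$. Averaging over $t$ normal with mean zero and variance $2b$ gives $Ee^{bND_k^2}\le(1-b/2)^{-1/2}$. By Jensen's inequality,

$$\mathcal E\le\max_kEe^{bND_k^2}\le\sqrt2 .$$

Now suppose $b>1$, and let $j=\lfloor n/N^2\rfloor$. Since $N\ge5$, we have $2j+2\le n$. The terms with $k\le j$ or $k\ge n-j$ contribute at most $2jN\tau\le v$ to the exponent.

To handle the other terms, merge the first $j+1$ atoms of $p$ into one atom, and do the same with the last $j+1$. This leaves the remaining $P_k$ and $D_k$ unchanged, and it can only increase the remaining $a_k$.

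By (3), $\sum_k|y_k|\le4+b$, so every original atom is at least $e^{-4-b}/n$. Each merged atom is therefore at least $e^{-4-b}/N^2$. Proposition 1, applied to the merged distribution, gives

$$\mathcal E\le C\sqrt N\,(1+\log N+b).$$

Finally, $b>1$ implies $\sqrt N\le\sqrt{3\theta b}=\sqrt3\,\theta\sqrt v$. Also $b\le2\theta\sqrt v$. By Lemma 1(a), both $\sqrt N$ and $b$ are at most $C\|\mu\|$. This proves (18). □

## REFERENCES

Anderson, T.W., and D.A. Darling. 1952. Asymptotic Theory of Certain "Goodness of Fit" Criteria Based on Stochastic Processes. *Annals of Mathematical Statistics* **23**, 193–212.

Asmussen, S., J. Blanchet, S. Juneja, and L. Rojas-Nandayapa. 2011. Efficient Simulation of Tail Probabilities of Sums of Correlated Lognormals. *Annals of Operations Research* **189**, 5–23.

Bobkov, S.G., and F. Götze. 1999. Exponential Integrability and Transportation Cost Related to Logarithmic Sobolev Inequalities. *Journal of Functional Analysis* **163**, 1–28.

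Genin, A., and P. Tankov. 2020. Optimal Importance Sampling for Lévy Processes. *Stochastic Processes and their Applications* **130**, 20–46.

Glasserman, P., P. Heidelberger, and P. Shahabuddin. 1998. Gaussian Importance Sampling and Stratification: Computational Issues. *Proceedings of the 1998 Winter Simulation Conference*.

Glasserman, P., P. Heidelberger, and P. Shahabuddin. 1999. Asymptotically Optimal Importance Sampling and Stratification for Pricing Path-Dependent Options. *Mathematical Finance* **9**, 117–152.

Glasserman, P., and Y. Wang. 1997. Counterexamples in Importance Sampling for Large Deviations Probabilities. *Annals of Applied Probability* **7**, 731–746.

Guasoni, P., and S. Robertson. 2008. Optimal Importance Sampling with Explicit Formulas in Continuous Time. *Finance and Stochastics* **12**, 1–19.

Hunter, D.R., and K. Lange. 2004. A Tutorial on MM Algorithms. *The American Statistician* **58**, 30–37.

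Kearns, M., and L. Saul. 1998. Large Deviation Methods for Approximate Probabilistic Inference. *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*, 311–319.

Li, M., H. Reimann, T. Schorlepp, and G. Stadler. 2026. Beyond Exponential Tilting: Sharp Asymptotics and Improved Importance Sampling for Rare Events. arXiv:2610.27434.

Maurer, A. 2004. A Note on the PAC Bayesian Theorem. arXiv:cs/0411099.

Onofri, E. 1982. On the Positivity of the Effective Action in a Theory of Random Surfaces. *Communications in Mathematical Physics* **86**, 321–326.

Ordentlich, E., and M.J. Weinberger. 2005. A Distribution Dependent Refinement of Pinsker's Inequality. *IEEE Transactions on Information Theory* **51**, 1836–1840.

Pirjol, D., and L. Zhu. 2017. Asymptotics for the Discrete-Time Average of the Geometric Brownian Motion and Asian Options. arXiv:1706.09659.
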